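# SKIPPING CORRECTION STEPS IN A REDUCED HESSIAN METHOD FOR CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reduced Hessian method may take a second-order correction step at some iterations and skip it at the others. We study how this choice affects the local convergence rate, for exact reduced Hessians and full steps near a nondegenerate minimizer. For almost every polynomial problem of a given degree at least two, and almost every nearby starting point, one explicit formula gives the R-order for all correction schedules at once. The formula is governed by parity. Correcting at every second iteration gives the same order as never correcting, while correcting at every third iteration gives a higher order. For almost all such problems and starting points, isolated corrections with infinitely many even gaps rule out one-step superlinear convergence. In contrast, a single correction secures it on a set of starting points of density one. Finally, suppose that there are no corrections, that there is one constraint or one degree of freedom, and that a generic curvature condition holds. Then one-step superlinear convergence fails on a set of positive density exactly when an invariant of the problem lies in $[-2,1/4]$, the real section of the Mandelbrot set.

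## 1. Introduction

We study the problem

$$\min f(x)\quad\text{s.t. } c(x)=0, \tag{1}$$

where $f:\Re^n\to\Re$, $c:\Re^n\to\Re^m$ and $1\le m<n$. Put $g=\nabla f$ and $A=[\nabla c_1,\dots,\nabla c_m]$. Where $A$ has full column rank, let the columns of $Z$ be an orthonormal basis of the null space of $A^T$, and let

$$J=A(A^TA)^{-1},\qquad \lambda=J^Tg,\qquad W=\nabla^2f-\sum_{i=1}^m\lambda_i\nabla^2c_i .$$

The reduced Hessian step of Nocedal and Overton [12], taken with the exact reduced Hessian, is

$$p(x)=-Jc-Z(Z^TWZ)^{-1}Z^Tg. \tag{2}$$

It may be followed by a second-order correction (see [11]), which costs one more evaluation of $c$:

$$\bar x_{k+1}=x_k+p(x_k),\qquad x_{k+1}=\bar x_{k+1}-s_kJ(x_k)c(\bar x_{k+1}),\qquad s_k\in\{0,1\}. \tag{3}$$

We call $s=(s_0,s_1,\dots)$ the *schedule*. A *gap* is the difference between two successive indices at which $s_k=1$.

The two constant schedules have a long history. Methods that use only the reduced Hessian converge two-step Q-superlinearly to a solution $x_*$ (Powell [14], Coleman and Conn [5], Nocedal and Overton [12]). Examples of Byrd [2] and Yuan [15] show that, without corrections, the one-step property

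$$\|\bar x_{k+1}-x_*\|=o(\|\bar x_k-x_*\|) \tag{4}$$

can fail. Byrd [3] obtained one-step convergence, together with R-order bounds, by evaluating the constraints an extra time in every iteration; see also [4, 8]. Biegler, Nocedal and Schmid [1] obtained one-step convergence by approximating the part of $Z^TW$ that (2) omits.

Practical algorithms use neither constant schedule. Panier and Tits [13] introduced a nonmonotone line search in order to dispense with most corrections in full Hessian methods. Zhang and Zhu [16] gave a nonmonotonic trust region method with reduced Hessians, in which a correction is computed only after a nearly tangential step is rejected. Their Theorem 4.1 asserts that (4) survives this economy. This raises a question that does not seem to have been studied: *what is lost when corrections are skipped, and does it matter which ones?*

We give three answers. All concern the iteration (2)–(3) near a solution satisfying the standard second-order conditions. The word "generic" refers to almost every polynomial problem of a fixed degree $q\ge2$, for any $m$ and $n$.

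1. For generic problems and almost every nearby starting point, the R-order is determined by the distance travelled by a walk between two walls. A correction moves the walk in one direction at an even iteration and in the other direction at an odd iteration (Theorem 3.1). The exceptional set does not depend on the schedule, so adaptive rules are covered. Correcting at every third iteration gives order $12^{1/6}\approx1.513$, but correcting at every second iteration gives only $\sqrt2$.

2. Parity also affects (4). For generic problems, isolated corrections with infinitely many even gaps make (4) fail from almost every nearby starting point. If all gaps are odd, (4) holds on a nonempty open set. One correction in the entire run gives (4) on a set of density one at $x_*$ (Theorem 4.1).

3. Suppose that there are no corrections, that $m=1$ or $n-m=1$, and that the curvature condition H2 of Section 4 holds. Then two iterations act asymptotically as $\sigma\mapsto\sigma^2+\chi$, for an explicit invariant $\chi$. Property (4) fails on a set of positive density at $x_*$ if and only if $-2\le\chi\le1/4$ (Theorem 5.1).

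We also show that the behaviour found by Byrd and Yuan occurs for an open set of problems and starting points, for every $m$ and $n$. On this set the assertion (4) in [16, Theorem 4.1] is false when exact reduced Hessians are used (Theorem 6.1). We make no claims about quasi-Newton matrices.

Two devices used below are familiar from the theory of superattracting fixed points (Favre and Jonsson [6], Gignac and Ruggiero [7]). One is a piecewise linear recursion for orders of vanishing, and the other is the map induced on directions at the fixed point.

Section 2 states the algorithm and its basic estimates. Section 3 determines the R-order. Sections 4 and 5 treat (4) with and without corrections, and Section 6 returns to the method of [16].

We take $x_*=0$, use Euclidean norms, and write $a_k=\|x_k\|$ and $\Lambda_k=\log(1/a_k)$. A subscript $*$ denotes a value at $0$. The notation $\alpha\asymp\beta$ means $\alpha=O(\beta)$ and $\beta=O(\alpha)$. The *density* of a set $E$ is the limit, as $r\to0$, of the fraction of the ball $\|x\|<r$ occupied by $E$.

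## 2. Algorithm

The local algorithm is as follows.

(1) Choose $x_0$ and set $k=0$.

(2) Compute $\bar x_{k+1}=x_k+p(x_k)$.

(3) Choose $s_k\in\{0,1\}$ by any rule.

(4) If $s_k=0$, put $x_{k+1}=\bar x_{k+1}$. Otherwise put $x_{k+1}=\bar x_{k+1}-J(x_k)c(\bar x_{k+1})$. Increase $k$ by one and return to step 2.

We write $x_{k+1}=T_{s_k}(x_k)$. The following assumption is in force throughout.

ASSUMPTION H1. The functions $f$ and $c$ are $C^\infty$ near $0$, $c(0)=0$, $A_*$ has full column rank, $Z_*^Tg_*=0$, and $H=Z_*^TW_*Z_*$ is positive definite.

The step (2) is unchanged if $Z$ is replaced by any other basis of the null space, orthonormal or not. Hence $T_0$ and $T_1$ are smooth near $0$. Define

$$G=-Z_*H^{-1}Z_*^TW_*J_*,\qquad N=GA_*^T,$$

and let $V$ be the common range of $G$ and $N$. Since $A_*^TG=0$, the map $N$ vanishes on $V$, and $N^2=0$. With $Q[u,v]=\frac12c''(0)[u,v]\in\Re^m$, put

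$$\Phi(u)=GQ[u,u],\qquad \Psi(u)=2GQ\big[u,J_*Q[u,u]\big].$$

LEMMA 2.1. *As $x\to0$,*

$$T_i(x)=Gc(x)+O(\|x\|^2)=Nx+O(\|x\|^2),\qquad i=0,1, \tag{5}$$

$$Gc(T_0x)=\Phi(x-Nx)+O(\|x\|^3),\qquad Gc(T_1x)=\Psi(x-Nx)+O(\|x\|^4). \tag{6}$$

PROOF. Choose $Z(x)$ smooth. Then $Z^Tg=Z^T(g-A\lambda_*)=Z_*^TW_*x+O(\|x\|^2)$. Inserting $x=Z_*Z_*^Tx+J_*A_*^Tx$ in (2) gives (5) for $T_0$.

Thus $p=-h+O(\|x\|^2)$, where $h=x-Nx$. Since $c+A^Tp=0$, we have $c(T_0x)=Q[h,h]+O(\|x\|^3)$. The correction is therefore $d=-J_*Q[h,h]+O(\|x\|^3)$, which gives (5) for $T_1$. Finally $A(x)^Td=-c(T_0x)$, so

$$c(T_1x)=(A(T_0x)-A(x))^Td+O(\|d\|^2)=2Q[p,d]+O(\|x\|^4).\qquad\square$$

By (5) and (6) there is $K\ge1$ such that, near $0$,

$$a_{k+1}\le Ka_k,\qquad a_{k+2}\le K\max\{a_k^{2+s_k},a_{k+1}^2\}. \tag{7}$$

Accordingly we associate with the schedule the integers

$$L_0=L_1=1,\qquad L_{k+2}=\min\{(2+s_k)L_k,\ 2L_{k+1}\}. \tag{8}$$

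By induction, $L_k\le L_{k+1}\le2L_k$ and $L_{k+2}\ge2L_k$.

LEMMA 2.2. *If $\epsilon=K^2a_0$ is small enough, then for every schedule all iterates are defined and $Ka_k\le\epsilon^{L_k}$. In particular, $\sum_k1/\Lambda_k$ is finite and tends to $0$ as $x_0\to0$, uniformly in the schedule.*

PROOF. The bound holds for $k=0,1$. By (7), $Ka_{k+2}\le\max\{(Ka_k)^{2+s_k},(Ka_{k+1})^2\}$. Induction gives the bound and keeps the iterates in the region where (7) holds. The last statement follows from $L_{k+2}\ge2L_k$. $\square$

The following problem in $x=(z,y)$, with a real parameter $\mu$, will be used twice:

$$f=\tfrac12z^2-zy,\qquad c=y+(z+y)^2+\mu y^2. \tag{9}$$

It extends to any $m$ and $n$. We add $n-m-1$ variables that enter only through half their squares in $f$, and $m-1$ variables that enter only through constraints setting them to zero. The added variables vanish after one iteration and do not affect $(z,y)$.

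LEMMA 2.3. *For problem (9), write $\gamma=c(x)$, and let $z_+$ and $\gamma_+$ be the values of $z$ and $c$ at $T_i(x)$. Then $Nx=(y,0)$ and*

$$z_+=\gamma+3z^2+O(|\gamma|\,\|x\|+|z|^3),\qquad i=0,1.$$

*If $i=0$, then $\gamma_+=z^2+\mu y^2+O(\|x\|^3)$. If $i=1$ and $\mu=0$, then $\gamma_+=2z^3+O(\|x\|^4)$.*

PROOF. Here $G=(1,0)^T$, $J_*=(0,1)^T$ and $x-Nx=(z-y,y)$. The formulas for $\gamma_+$ follow from (6).

On the curve $\gamma=0$ we have $y=-z^2+O(z^3)$ and $\lambda=-z+O(z^2)$. The null space is spanned by $\tilde Z=(1,-2z+O(z^2))^T$. Hence

$$\tilde Z^Tg=z+3z^2+O(z^3),\qquad \tilde Z^TW\tilde Z=1+6z+O(z^2),$$

and $z_+=3z^2+O(z^3)$ on this curve when $i=0$. In the local coordinates $(z,\gamma)$, the linear part of $z_+$ is $\gamma$ by (5). This proves the formula for $i=0$. A correction changes $z_+$ by only $O(\|x\|^3)$, because the first component of $J(x)$ is $O(\|x\|)$. $\square$

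## 3. Order of convergence

The R-order of $\{x_k\}$ is $\liminf_k\Lambda_k^{1/k}$. To describe it, define a walk in $[1,2]$ by $\pi_0=1$ and

$$\pi_{k+1}=\begin{cases}\pi_k&\text{if } s_k=0,\\ \max\{1,\tfrac23\pi_k\}&\text{if } s_k=1\text{ and } k\text{ is even},\\ \min\{2,\tfrac32\pi_k\}&\text{if } s_k=1\text{ and } k\text{ is odd}.\end{cases}$$

Put

$$D_k=\sum_{j<k}\Big|\log\frac{\pi_{j+1}}{\pi_j}\Big|,\qquad \tau(s)=\sqrt2\,\exp\Big(\liminf_{k\to\infty}\frac{D_k}{2k}\Big). \tag{10}$$

LEMMA 3.1. *We have $L_kL_{k+1}=2^ke^{D_k}$, and hence $\liminf_kL_k^{1/k}=\tau(s)$.*

PROOF. By (8) and induction, $L_{k+1}/L_k$ equals $\pi_k$ for even $k$ and $2/\pi_k$ for odd $k$. In both cases $L_{k+2}/L_k=2\exp|\log(\pi_{k+1}/\pi_k)|$. Multiply these equations, and then use $L_k\le L_{k+1}\le2L_k$. $\square$

Fix $q\ge2$. Let $\mathcal P_q$ be the set of polynomial problems of degree at most $q$ that satisfy H1 and $f(0)=0$. We write them as

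$$c(x)=A_*^Tx+\hat c(x),\qquad f(x)=\lambda_*^Tc(x)+\hat f(x),$$

where $\hat c$ and $\hat f$ have no terms of degree less than two. The parameters are $A_*$, $\lambda_*$ and the coefficients of $\hat c$ and $\hat f$. "Almost every problem" refers to Lebesgue measure in these parameters.

Note that $W_*=\nabla^2\hat f(0)$. The set $\mathcal P_q$ is open. It is also connected, because $\hat f$ can be moved linearly to $\|x\|^2$ and the $n\times m$ matrices of full rank form a connected set when $m<n$.

THEOREM 3.1. (i) *Under H1, for every $x_0$ near $0$ and every schedule $s$, the R-order is at least $\tau(s)$.*

(ii) *For almost every problem in $\mathcal P_q$ and almost every $x_0$ near $0$, there is a constant $C$ such that*

$$\Lambda_k\le CkL_k\qquad\text{for all schedules and all } k\ge1. \tag{11}$$

*For these problems and starting points, the R-order equals $\tau(s)$ for every schedule $s$.*

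PROOF. Part (i) follows from Lemmas 2.2 and 3.1, so it remains to prove (11). We first find one problem and starting point for which no cancellation occurs, and then use analyticity.

*Step 1: an orbit without cancellation.* Take (9) with $\mu=0$. In the region $0<\gamma\le z$ we have $\|x\|=O(z)$, and Lemma 2.3 gives

$$z_+=(\gamma+3z^2)(1+O(z)),\qquad \gamma_+=2^iz^{2+i}(1+O(z)).$$

An orbit that starts in this region close enough to $0$ therefore stays in it, and

$$z_{k+2}\ge\tfrac12\max\{z_k^{2+s_k},z_{k+1}^2\}.$$

Choose $\epsilon\in(0,1)$ with $z_0,z_1\ge2\epsilon$ for both values of $s_0$. Induction gives

$$a_k\ge z_k\ge2\epsilon^{L_k}\qquad\text{for all schedules and all } k. \tag{12}$$

*Step 2: complex extension.* For a word $\omega=(s_0,\dots,s_{k-1})$, put $L_\omega=L_k$. Let $X_\omega(P,x)$ be the $k$-th iterate for the problem $P$ and starting point $x$.

Fix $P_0\in\mathcal P_q$ and let $Z_0$ be its matrix $Z_*$. Using the basis $(I-JA^T)Z_0$ in (2), we see that $T_0$ and $T_1$ are rational functions of $(P,x)$ that are regular at $(P_0,0)$. The expansions (5) and (6) are identities between Taylor coefficients in $x$, so they remain true for complex $P$ near $P_0$. Consequently (7) and Lemma 2.2 hold uniformly for complex $(P,x)$ near $(P_0,0)$. Hence there is a product of two complex balls, centred at $P_0$ and $0$, on which every $X_\omega$ is holomorphic and $\|X_\omega\|\le1$.

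We take the first ball so small that its real points belong to $\mathcal P_q$. Let $\Omega$ be the union, over $P_0$, of the real points of these products. It is open. It is connected, because each of its points is joined by a segment to $\mathcal P_q\times\{0\}$.

*Step 3: propagation.* We use Cartan's estimate in the following form (see [10, Chapter I, Theorem 11]). There is an absolute constant $C_0$ with this property. If $\varphi$ is holomorphic with $|\varphi|\le1$ on $|\zeta|\le2er$, if $\varphi(0)\ne0$, and if $0<\eta<1$, then

$$\log\frac1{|\varphi(\zeta)|}\le C_0\log\frac e\eta\,\log\frac1{|\varphi(0)|}$$

for all $\zeta\in[0,r]$ outside a set of length at most $\eta r$.

Call $\xi\in\Omega$ *good* if, for every real ball $B\subset\Omega$ centred at $\xi$, there is $C_B$ such that

$$\sup_B\|X_\omega\|>e^{-C_BL_\omega}\qquad\text{for all }\omega.$$

The good points form a closed subset of $\Omega$, which is nonempty by (12).

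Let $\xi$ be good. Choose $r$ so that the complex ball of radius $6r$ about $\xi$ lies in one of the products of Step 2. Let $B$ be the real ball of radius $r/2$ about $\xi$. For each $\omega$ there are a point $\xi_\omega\in B$ and a component of $X_\omega$ whose modulus at $\xi_\omega$ is at least $e^{-C_1L_\omega}$, with $C_1$ independent of $\omega$. Apply Cartan's estimate to this component along every real ray from $\xi_\omega$, and integrate in polar coordinates. We obtain

$$\operatorname{meas}\Big\{\xi'\in B:\ \log\frac1{\|X_\omega(\xi')\|}>C_0C_1L_\omega\log\frac e\eta\Big\}\le C_2\eta, \tag{13}$$

where $C_2$ is independent of $\omega$ and $\eta$.

Given a ball $B'\subset B$, take $\eta$ with $C_2\eta<\operatorname{meas}B'$. Then (13) provides the required constant $C_{B'}$. So every point of $B$ is good. The set of good points is thus open, and by connectedness it is all of $\Omega$.

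*Step 4: all schedules at once.* Use (13) with $\eta=4^{-k}\eta_0$ for each of the $2^k$ words of length $k\ge1$. The union of the exceptional sets has measure at most $C_2\eta_0$. Outside it (11) holds, with $C$ depending on $\eta_0$. Letting $\eta_0\to0$ shows that (11) holds, with some $C$, at almost every point of $B$. Countably many such balls cover $\Omega$, and Fubini's theorem completes the proof. $\square$

COROLLARY. *Let $\nu=\liminf_k k^{-1}\sum_{j<k}s_j$ be the frequency of corrections. Then*

$$\sqrt2\le\tau(s)\le\sqrt2\,(3/2)^{\nu/2}.$$

*The lower bound is attained if all but finitely many gaps are even. The upper bound is attained if all but finitely many gaps are odd.*

PROOF. A correction adds at most $\log\frac32$ to $D_k$. If the gaps are eventually even, the walk is eventually monotone and $D_k$ is bounded.

If the gaps are eventually odd, the moves alternate in direction. An upward move ends in $[\frac32,2]$ and a downward move ends in $[1,\frac43]$. Every later move therefore has the full length $\log\frac32$. $\square$

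Under the conditions of Theorem 3.1(ii), a correction at every $j$-th iteration thus gives order $\sqrt2$ for even $j$ and $\sqrt2\,(3/2)^{1/(2j)}$ for odd $j$. In the odd case, no adaptive rule with the same frequency does better.

## 4. Superlinear convergence with correction steps

The study of (4) needs lower bounds on the leading terms in (6).

ASSUMPTION H2. $N\ne0$, and $\Phi(v)\ne0$ for every nonzero $v\in V$.

ASSUMPTION H3. $\Psi(v)\ne0$ for every nonzero $v\in V$.

LEMMA 4.1. *Assumptions H2 and H3 hold for almost every problem in $\mathcal P_q$.*

PROOF. The matrix $G$ depends only on $A_*$ and $\hat f$, and it is nonzero for almost all of their values. Fix such values, so that $Q$ remains a free parameter. Choose a basis $v_1,\dots,v_r$ of $V$ and vectors $e_i\in\Re^m$ with $Ge_i=v_i$.

The $2r$ vectors $v_i$ and $J_*e_i$ are independent. Hence there is a symmetric $Q$ with $Q[v_i,v_j]=Q[v_i,J_*e_j]=\delta_{ij}e_i$. For this $Q$,

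$$\Phi\Big(\sum\alpha_iv_i\Big)=\sum\alpha_i^2v_i,\qquad \Psi\Big(\sum\alpha_iv_i\Big)=2\sum\alpha_i^3v_i .$$

These maps have no nontrivial complex zeros. The resultants of $\Phi,\Psi:V\to V$ are therefore nonzero polynomials in $Q$. Wherever they do not vanish, H2 and H3 hold. $\square$

Put $t_k=a_k^2/a_{k+1}$, with $t_k=\infty$ if $a_{k+1}=0$. By (7), whenever $t_k$ is finite,

$$a_{k+2}=O(a_k^2)=O(t_ka_{k+1}). \tag{14}$$

LEMMA 4.2. *Under H2 there is $\epsilon_0\in(0,1/K)$ such that the following statements hold, uniformly for $x_0$ near $0$, all schedules, and all $k$ with $t_k\le\epsilon_0$.*

(i) *If $s_{k+1}=0$ or H3 holds, then $\|Gc(x_{k+2})\|\asymp a_{k+1}^{2+s_{k+1}}$.*

(ii) *If $s_{k+1}=0$, then $a_{k+3}\asymp\|\bar x_{k+3}\|\asymp a_{k+1}^2$ and $t_{k+2}\le t_k/2$.*

PROOF. By (5) and $N^2=0$, both $x_{k+1}$ and $h=x_{k+1}-Nx_{k+1}$ lie within $O(t_ka_{k+1})$ of the vector $Nx_k\in V$. For small $\epsilon_0$, homogeneity and compactness give $\|\Phi(h)\|\asymp a_{k+1}^2$. Under H3 they also give $\|\Psi(h)\|\asymp a_{k+1}^3$. Now (6) proves (i).

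By (5) and (14), both $x_{k+3}$ and $\bar x_{k+3}$ equal $Gc(x_{k+2})+O(t_k^2a_{k+1}^2)$. This gives the first part of (ii). It then follows from (14) that $t_{k+2}=O(t_k^2)$. $\square$

COROLLARY. *Assume H2. Suppose that $k<l$ have different parity, that $t_k,t_l\le\epsilon_0$, and that $s_j=0$ for all $j>k$. Then (4) holds.*

PROOF. Part (ii) of the lemma gives $t_j\to0$. Apply (14). $\square$

THEOREM 4.1. *For almost every problem in $\mathcal P_q$ the following statements hold.*

(i) *For almost every $x_0$ near $0$, (4) fails for every schedule that has infinitely many even gaps and only finitely many gaps equal to one.*

(ii) *If all gaps of a schedule are odd, then every neighbourhood of $0$ contains a nonempty open set of starting points for which (4) holds.*

(iii) *If $s_1=1$ and all other $s_k$ vanish, then (4) holds for a set of starting points of density one.*

*Parts (ii) and (iii) hold for every problem satisfying H1–H3.*

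PROOF. Put $\rho_k=\Lambda_{k+1}/\Lambda_k$.

(i) Assume H2 and (11), and take a schedule of the stated kind. We first show that

$$\liminf_{k\to\infty,\ s_{k+1}=0}t_k=0. \tag{15}$$

Suppose not. Then $\Lambda_{k+1}\ge2\Lambda_k-O(1)$ whenever $s_{k+1}=0$, while $\Lambda_{k+1}\ge\Lambda_k-O(1)$ always. Let $i<j$ be large successive correction indices. If $j-i\ge3$, then $\Lambda$ asymptotically at least doubles in all but one of the $j-i$ steps. If $j-i=2$, then (7) gives $\Lambda_j\ge3\Lambda_i-O(1)$. In either case

$$\Lambda_j\ge(4^{1/3}-o(1))^{j-i}\Lambda_i,$$

so $\limsup_k\Lambda_k^{1/k}\ge4^{1/3}$.

On the other hand, the first $k$ iterations contain at most $k/2+O(1)$ corrections. Lemma 3.1 and (11) give $\limsup_k\Lambda_k^{1/k}\le6^{1/4}<4^{1/3}$. This contradiction proves (15).

Now suppose that (4) holds. By (15), choose a large $k$ with $t_k\le\epsilon_0$ and $s_{k+1}=0$. Lemma 4.2 gives $t_{k+2}\le\epsilon_0$. Since $x_{k+2}=\bar x_{k+2}$, it also gives

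$$t_{k+1}\asymp\|\bar x_{k+3}\|/\|\bar x_{k+2}\|.$$

Hence $t_{k+1}\le\epsilon_0$ by (4). At least one of $s_{k+2}$ and $s_{k+3}$ is zero, so the argument can be repeated from $k+1$ or $k+2$. Thus $t_j\le\epsilon_0$, and in particular $\rho_j<2$, for all large $j$.

If $j$ is large and $s_j=0$, Lemma 4.2 gives

$$\rho_j\rho_{j+1}=2+O(1/\Lambda_j). \tag{16}$$

If $j$ is large and $s_j=1$, then $Kt_{j+1}<1$ means that $a_{j+2}>Ka_{j+1}^2$. So (7) forces $a_{j+2}\le Ka_j^3$, that is, $\rho_j\rho_{j+1}\ge3-o(1)$. Both factors are less than $2$, and therefore

$$\rho_j,\ \rho_{j+1}\ge\tfrac32-o(1). \tag{17}$$

Let $i<j$ be large successive correction indices with $j-i$ even. An odd number of indices lie between them. Alternately multiply and divide the equations (16) for these indices. Since $\sum1/\Lambda_k<\infty$, the result is $\rho_{i+1}\rho_j=2+o(1)$. But (17) gives $\rho_{i+1}\rho_j\ge\frac94-o(1)$, a contradiction.

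(ii) Define $\rho_k^*$ by $\rho_k^*\rho_{k+1}^*=2+s_k$, with $\rho_k^*=\sqrt3$ at the first correction (or at $k=0$ if there is none). Because the gaps are odd, $\rho_k^*=\sqrt3$ at every correction, and $\rho_k^*\in\{\sqrt3,2/\sqrt3\}$ for all $k$. Put $\delta_k=|\log(\rho_k/\rho_k^*)|$.

Choose $u$ with $v=Nu\ne0$, and let $x_0=rv+r^{\rho_0^*}u$. As $r\to0^+$, Lemma 2.1 with H2 and H3 gives

$$a_0\asymp r,\qquad a_1\asymp r^{\rho_0^*},\qquad a_2\asymp r^{2+s_0}.$$

Here we used $2\rho_0^*>2+s_0$. The open set of starting points with $\delta_0,\delta_1<1/20$ therefore meets every neighbourhood of $0$.

Take $x_0$ in this set and close to $0$. Suppose that $\delta_j\le1/10$ for all $j\le k$, where $k\ge1$. Then

$$1.04<\rho_j<1.92\quad(j\le k),\qquad 2\rho_k>1.04\,(2+s_k).$$

The first bound gives $t_{k-1}\le a_{k-1}^{0.08}\le\epsilon_0$. Lemma 4.2(i), the second bound and (5) then give $a_{k+2}\asymp a_k^{2+s_k}$. Hence $\delta_{k+1}\le\delta_k+O(1/\Lambda_k)$. By Lemma 2.2 these increments sum to less than $1/20$, so the induction continues for all $k$.

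It follows that $a_{k+1}=o(a_k)$ and $\|\bar x_{k+1}-x_{k+1}\|=O(a_k^2)=o(a_{k+1})$. This proves (4).

(iii) The map $T_1\circ T_0$ has zero linear part. Let $U$ be its quadratic part. For $x_0=r\theta$ with $\theta$ fixed, Lemma 2.1 gives

$$x_2=r^2U(\theta)+O(r^3),\qquad x_3=r^3\Psi(N\theta)+O(r^4).$$

By (5) this implies $NU(\theta)=0$, and another use of Lemma 2.1 gives $x_4=r^4\Phi(U(\theta))+O(r^5)$.

For nonzero $\theta\in V$, the same lemma gives $U(\theta)=\Phi(\theta)\in V\setminus\{0\}$. So the polynomial map $\Phi\circ U$ is not identically zero. For almost every $\theta$ we therefore have $a_j\asymp r^j$ for $j=2,3,4$, and hence $t_2,t_3\to0$ as $r\to0$. By the corollary to Lemma 4.2, (4) holds for all small $r$. Dominated convergence in polar coordinates gives density one. $\square$

## 5. Superlinear convergence without correction steps

In this section $s_k=0$ for all $k$, so (4) is ordinary Q-superlinear convergence of $\{x_k\}$. Let $E$ be the set of starting points, in a small fixed ball about $0$, for which it fails. An orbit that reaches $0$ is regarded as satisfying (4).

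ASSUMPTION H4. The matrix $N$ has rank one.

Given H2, this is automatic if $m=1$ or $n-m=1$. Write

$$T_0(x)=\ell(x)v+S[x,x]+O(\|x\|^3),$$

where $\ell$ is a linear form with $\ell(v)=0$ and $S$ is symmetric and bilinear. Put $b=\ell\circ S$ and $w=S[v,v]$. The quadratic part of $T_0\circ T_0$ is

$$F(x)=b[x,x]\,v+\ell(x)^2w. \tag{18}$$

By Lemma 2.1, $F(v)=\Phi(v)$, so H2 says that $b[v,v]\ne0$. Replacing $(v,\ell)$ by $(\alpha v,\ell/\alpha)$ multiplies $b[v,v]$ by $\alpha$. There is thus a unique normalization with $b[v,v]=\ell(w)=1$. With this normalization, define

$$\chi=b[w,w]+b[v,w]-b[v,w]^2,\qquad \sigma(x)=\frac{b[x,x]}{\ell(x)^2}+b[v,w]. \tag{19}$$

Substituting (18) gives, for $\ell(x)\ne0$,

$$\ell(F(x))=\ell(x)^2,\qquad \sigma(F(x))=\sigma(x)^2+\chi. \tag{20}$$

Let $\mathcal K_\chi$ be the set of real numbers whose orbits under $\sigma\mapsto\sigma^2+\chi$ are bounded. It is elementary that $\mathcal K_\chi$ is empty for $\chi>1/4$, and that

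$$\mathcal K_\chi=[-\beta,\beta],\qquad \beta=\tfrac12\big(1+\sqrt{1-4\chi}\big),\qquad\text{for } -2\le\chi\le\tfrac14 .$$

For $\chi<-2$ the set $\mathcal K_\chi$ has measure zero. After an affine change of variable, this is the theorem that almost every point leaves $[0,1]$ under iteration of $x\mapsto\kappa x(1-x)$ when $\kappa>4$ (see [9]).

To transfer these facts to the algorithm, let $\Sigma=\{u:\ell(u)=1\}$. Write $x_{2j}=y_ju_j$ with $y_j\in\Re$ and $u_j\in\Sigma$, and put $\sigma_j=\sigma(u_j)$. Taylor's theorem and (20) give

$$y_{j+1}=y_j^2(1+y_jR_1),\qquad u_{j+1}=F(u_j)+y_jR_2,\qquad \sigma_{j+1}=\sigma_j^2+\chi+\xi_j,\quad \xi_j=y_jR_3. \tag{21}$$

Here the $R_i$ are smooth functions of $(y_j,u_j)$ in a neighbourhood of $\{0\}\times\Sigma$. Also $x_{2j+1}=y_jv+O(y_j^2)$ when $u_j$ is bounded.

LEMMA 5.1. *Assume H2 and H4. If $u^*\in\Sigma$ and $\sigma(u^*)\notin\mathcal K_\chi$, then $y_0u_0\notin E$ for all $(y_0,u_0)$ near $(0,u^*)$.*

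PROOF. Fix $j$ and let $(y_0,u_0)\to(0,u^*)$ with $y_0\ne0$. By (21),

$$t_0\to0,\qquad t_{2j+1}\to\|v\|^2/\|F^{j+1}(u^*)\|.$$

By (20) the sequence $F^j(u^*)$ is unbounded, so the second limit is less than $\epsilon_0$ for a suitable $j$. Apply the corollary to Lemma 4.2. $\square$

THEOREM 5.1. *Assume H1, H2 and H4.*

(i) *If $\chi>1/4$, then $E$ is empty.*

(ii) *If $-2\le\chi\le1/4$, then $E$ has the same density as the cone $\{x:\ell(x)\ne0,\ |\sigma(x)|<\beta\}$. This density lies strictly between $0$ and $1$. If in addition $\chi\ne-2$, then $E$ has interior points.*

(iii) *If $\chi<-2$, then $E$ has density zero.*

PROOF. (i) If $x_0\in E$, then $a_{k+1}/a_k$ is bounded away from zero along a subsequence. By (5), so is $|\ell(x_k)|/a_k$ for large $k$ in that subsequence. A further subsequence of $(\ell(x_k),x_k/\ell(x_k))$ converges to some $(0,u^*)$. Since $\mathcal K_\chi$ is empty, Lemma 5.1 gives $x_k\notin E$ for some $k$. This contradicts $x_0\in E$.

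(iii) For $u\in\Sigma$, the function $\sigma(u+\alpha v)$ is a monic quadratic in $\alpha$. By Fubini's theorem, the preimage under $\sigma$ of a null set is therefore null in $\Sigma$. So Lemma 5.1 applies to almost every direction, and dominated convergence gives density zero.

(ii) On the line $w+\alpha v$, the function $\sigma$ takes every value in $[\chi,\infty)$, and $-\beta\le\chi<\beta$. Hence the open cones $|\sigma|<\beta$ and $|\sigma|>\beta$ are both nonempty. The set $|\sigma|=\beta$ is null. In view of Lemma 5.1, it remains to treat the directions with $|\sigma|<\beta$.

On $\Sigma$ we have $F(u)=w+(\sigma(u)-b[v,w])v$. Let $u_0$ range over a compact set and let $y_0\ne0$ be small. By (21), as long as $|\sigma_0|,\dots,|\sigma_{j-1}|\le\beta$,

$$u_j\text{ stays in a fixed compact set},\qquad 0<|y_j|\le(2|y_0|)^{2^j}. \tag{22}$$

If $|\sigma_j|\le\beta$ for all $j$, then $a_{2j+1}\asymp a_{2j}$, and so $x_0\in E$.

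*Case 1: $-2<\chi\le1/4$.* Here $\beta\ge\frac12$ and $\beta+\chi>0$. Take $0<\delta<\min\{\beta,\beta+\chi\}$ with $|\sigma_0|\le\beta-\delta$, and put $\delta_j=4^{-j}\delta$. If $|\sigma_j|\le\beta-\delta_j$, then

$$-\beta+\delta\le\sigma_j^2+\chi\le\beta-\delta_j(2\beta-\delta_j)\le\beta-\delta_j/2 .$$

For small $y_0$, (22) gives $|\xi_j|\le\delta_j/4$ at every stage. Hence $|\sigma_{j+1}|\le\beta-\delta_{j+1}$, and by induction $x_0\in E$. The required smallness of $y_0$ is locally uniform in $u_0$. This proves both assertions.

*Case 2: $\chi=-2$ and $\beta=2$.* The error $\xi_j$ can now push an orbit out of $[-2,2]$, so we discard the orbits that pass too close to $\sigma=0$.

Let $u_0=u^*+\alpha v$, where $\alpha$ ranges over a compact interval $I$ on which $|\sigma_0|<2$ and $\sigma_0'\ne0$. Primes denote derivatives in $\alpha$, with $y_0$ held fixed. Fix a small $\delta>0$ and put

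$$\delta_j=2^{-j}\delta,\qquad I_j=\{\alpha\in I:\ |\sigma_i|>\delta_i\text{ for all } i<j\}.$$

If $\delta_j<|\sigma_j|\le2-\delta_j^2$, then $|\sigma_j^2-2|\le2-\delta_j^2$. By (22) and induction it follows that, for small $y_0$,

$$|\sigma_j|\le2-\delta_j^2\quad\text{on } I_j.$$

The chain rule in (21) gives $|y_j'|+\|u_j'\|\le C^{j+1}$ on $I_j$, for a constant $C$. Moreover $y_0'=0$ and $y_{j+1}'=O(C^j|y_j|)$. Together with (22), these bounds yield

$$\sum_j\delta_j^{-4}\sup_{I_j}(|\xi_j|+|\xi_j'|)\to0\qquad\text{as } y_0\to0. \tag{23}$$

Put $\kappa_j=|\sigma_j'|/\sqrt{4-\sigma_j^2}$. On $I_{j+1}$ we have

$$\sigma_{j+1}'=2\sigma_j\sigma_j'+\xi_j',\qquad 4-\sigma_{j+1}^2=\sigma_j^2(4-\sigma_j^2)+O(|\xi_j|),\qquad \sigma_j^2(4-\sigma_j^2)\ge\delta_j^4 .$$

Hence $\kappa_{j+1}\ge2(1-\eta_j)\kappa_j-\eta_j$, where $\sum\eta_j\to0$ as $y_0\to0$ by (23). For small $y_0$ we conclude that $\kappa_j\ge2^j\kappa$ on $I_j$, where $\kappa=\frac12\min_I\kappa_0$.

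So $\sigma_j$ is monotone on each component of $I_j$. Passing to $I_{j+1}$ removes at most one interval from that component, of length at most $2\delta_j/(2^j\kappa)$. Thus $I_j$ has at most $2^j$ components, and the total length removed at all stages is at most $4\delta/\kappa$. Every remaining $\alpha$ gives a point of $E$.

Since $\delta$ is arbitrary, the measure of $\{\alpha\in I:y_0u_0\notin E\}$ tends to zero with $y_0$. On each line of $\Sigma$ parallel to $v$, such intervals $I$ exhaust the set $|\sigma|<2$ apart from at most one point. Fubini's theorem and dominated convergence give the stated density. $\square$

For problem (9), Lemma 2.3 gives

$$F(z,y)=(z^2+(\mu+3)y^2,\ y^2), \tag{24}$$

so that $\chi=\mu+3$. Every value of $\chi$ is therefore realized with a quadratic objective and one quadratic constraint in the plane. For $\mu=-3$ the cone in Theorem 5.1(ii) is $|z|<|y|$, and $E$ has density $1/2$.

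## 6. Application to the nonmonotonic trust region method

We recall the features of the algorithm of [16] that are needed here.

- It uses the merit function $\phi_k=f+\sum_ir_i|c_i|$. The weights are bounded and satisfy $r_i\ge|\lambda_i(x_k)|+\rho$ for a fixed $\rho>0$.
- If its matrix $B_k$ is the exact reduced Hessian and $\|p(x_k)\|$ does not exceed the trust region radius, then the trial point is $\bar x_{k+1}$.
- The trial point is accepted without a correction if

$$\frac{\phi_k^{\max}-\phi_k(\bar x_{k+1})}{\Delta\psi_k}\ge\bar\eta,\qquad \phi_k^{\max}=\max_{0\le j\le\min\{k,M\}}\phi_k(x_{k-j}). \tag{25}$$

  Here $\bar\eta<1$, and the memory is chosen as in [16, Section 5].
- The predicted reduction $\Delta\psi_k$ is positive and equals $\phi_k(x_k)-\phi_k(\bar x_{k+1})+O(\|p(x_k)\|^2)$, by [16, (43) and Lemma 3.1].
- After an accepted step the radius is multiplied by at least a fixed $\gamma_1\in(0,1)$.

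THEOREM 6.1. *For all $1\le m<n$ and $q\ge2$, there are a nonempty open set of problems in $\mathcal P_q$ and a cone $\mathcal C$ with nonempty interior that have the following property. Run the algorithm of [16] on one of these problems, with exact reduced Hessians, any $M\ge1$, zero stopping tolerance and any admissible values of the other parameters. From every sufficiently small nonzero $x_0\in\mathcal C$, it accepts every full step, computes no correction and converges to $0$, but (4) fails.*

PROOF. Take the extension of (9) to $n$ variables and $m$ constraints, with $\mu=-3$. Let $\mathcal C$ be the cone on which the vector of coordinates other than $y$ has norm at most $|y|/2$.

By (24), the quadratic part $F$ of $T_0\circ T_0$ maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$. Also $Nx\ne0$ on $\mathcal C\setminus\{0\}$. By homogeneity and compactness, both properties persist for all nearby problems, whatever the rank of $N$. For these problems and small nonzero $x_0\in\mathcal C$, the uncorrected orbit satisfies

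$$x_{2j}\in\mathcal C\setminus\{0\},\qquad a_{2j+1}\asymp a_{2j}\asymp\|c(x_{2j})\|. \tag{26}$$

In particular (4) fails on this orbit.

We show by induction that the algorithm follows it. After $k$ accepted steps the radius is at least $\gamma_1^k$ times the initial radius. By Lemma 2.2 this exceeds $\|p(x_k)\|$ for all $k$ when $x_0$ is small. So the trial point is $\bar x_{k+1}$.

Since $f=\lambda_*^Tc+O(\|x\|^2)$ and $c(\bar x_{k+1})=O(a_k^2)$, we have

$$\phi_k(\bar x_{k+1})=O(a_k^2),\qquad \Delta\psi_k\le\phi_k^{\max}+O(a_k^2).$$

The maximum in (25) includes the latest iterate of even index. By (26) and the lower bound on the weights, $\phi_k^{\max}\ge\kappa a_k$ for a constant $\kappa>0$. The ratio in (25) is therefore at least $1-O(a_k)$, and the step is accepted. $\square$

These runs satisfy the three assumptions of [16, Theorem 4.1]. The one-step assertion of that theorem, its formula (75), therefore does not follow from those assumptions. The two-step assertion does hold on these runs, by (14).
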